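# The Optimal Regret of Output Codes for Sparse Multi-Label Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An output code reduces the prediction of $k$ labels out of $d$ to $m$ regression problems with targets in $[0,1]$. Its regret factor converts the average regret on these problems into a bound on the error of the predicted labels. The compressed sensing reduction has a factor of order $k^2$. We determine the best possible factor.

For linear codes it is $4k^2$. For nonlinear codes it is linear in $k$, with a constant that depends on how much the labels are compressed. When $k$ is large, $d\ge k^4$, and the conditional mean may have a large constant times $k$ nonzero entries, the optimum is asymptotically $2\pi k$ with $O(k\log d)$ subproblems and $2ek$ with unlimited subproblems. The latter is attained by a Bloom filter of density $1/(2k)$. For decoders that pass through a linear compression of the label, the constant drops from $2\pi$ to $2e$ at $m=\Theta(k^2\log d/\log k)$.

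## 1 Introduction

Consider tagging web pages from a vocabulary of $d$ tags, where no page receives more than $k$. Hsu, Kakade, Langford and Zhang [1] showed that $O(k\log d)$ regressors can replace the usual $d$. One multiplies the label vector $y$ by a random matrix $A$, learns each coordinate of $Ay$, and applies sparse reconstruction to the predictions.

To measure robustness, they rescale each target to an interval of length one and let $\bar r$ be the average squared-loss regret of the regressors. Up to a sparsity error, the final squared error is $O(k^2)\,\bar r$. This is within a constant of the bound $4k^2\,\bar r$ for Sensitive Error Correcting Output Codes (SECOC) [2], which use about $d$ regressors.

We ask how small this factor can be, and whether compression is still free once the code is chosen optimally.

**Nonlinear codes.** Linearity is used in [1] because the regressors estimate conditional expectations, and $\mathbb E[Ay|x]=A\,\mathbb E[y|x]$. It is enough, however, that $Ay$ be an affine function of the codeword. The codeword itself may depend on $y$ in any way. This freedom matters because a sum of $k$ random signs has range $2k$ but typical size $\sqrt k$, so a linear target leaves most of its interval almost unused.

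**Our contributions.** Let $s\ge k$ be the sparsity allowed for $\mathbb E[y|x]$, and put
$$K_k=2k\Big(1-\frac1{2k}\Big)^{1-2k}.$$
Thus $K_1=4$ and $e(2k-1)\le K_k\le 2ek$.

1. Linear codes cannot improve on $4k^2$ as $d\to\infty$. Over all codes, the optimal factor lies between $(1-k/s)^2K_k$ and $K_k$.
2. The factor $(2\pi+\epsilon)k$ is achievable with $O_\epsilon(s\log(ed/s))$ subproblems. When $k$ and $s/k$ are large and $d\ge k^4$, no code and decoder can improve on $2\pi$ with $o(k\log k\log d)$ subproblems.
3. The factor $(1+\epsilon)K_k$ is achievable with $O_\epsilon(sk\log(ed/s)/\log 2k)$ subproblems. For $s=O(k)$, large $k$ and $d\ge k^4$, this order is optimal among decoders that first estimate a linear compression of the label, as the decoder of [1] does.

Compression to the rate of [1] therefore costs a factor of $\pi/e$ in the optimal regret bound.

**Prior work.** Output coding originates in [3]. The bounds of [1, 2] are the best we know of for the factor studied here. Bloom filters and group tests have been used as label codes [4, 5], with the aim of recovering a label set from binary decisions. Probabilistic label trees [6] estimate $\mathbb E[y|x]$ with regret guarantees, but train on the order of $d$ predictors.

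Our $2\pi$ upper bound uses Kashin representations [7]. Feldman, Guzmán and Vempala [8] used these in the same way to estimate a mean vector from bounded statistical queries, and combining their idea with [1] already gives a factor $O(k)$. The main work here lies in the lower bounds and in attaining $2e$ with few subproblems.

The hashing matrices we use are centered versions of sparse Johnson–Lindenstrauss transforms [9, 10]. Limitations of sparse matrices as restricted isometries are shown in [11, 12]. Our general lower bound also cancels a sparse column against other columns, as in [12], but it applies to every nonlinear code.

The lower bound with constant $K_k$ uses Lebedev's theorem on degrees in hypergraphs [13]. The moment inequality we deduce from it is also asserted in [14]. None of our other results depends on that theorem.

## 2 Preliminaries

Let $1\le k\le s\le d$ and $\mathcal Y=\{y\in\{0,1\}^d:\|y\|_0\le k\}$. We identify labels with subsets of $[d]$. As in [1],
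$$\operatorname{sperr}(s,v)=\|v-v_{(1:s)}\|_2^2+\tfrac1s\|v-v_{(1:s)}\|_1^2,$$
where $v_{(1:s)}$ is the best $s$-sparse approximation of $v$. A matrix $A$ is $(r,\delta)$-RIP if $\big|\|Av\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $r$-sparse $v$.

On $\mathbb R^m$ we use the averaged inner product $\langle h,h'\rangle_m=\frac1m\sum_ih_ih_i'$ and its norm $|h|_m$. The *gain* of an affine map $D:\mathbb R^m\to\mathbb R^n$ is
$$\sup_{h\ne h'}\|Dh-Dh'\|_2^2\big/|h-h'|_m^2.$$
Logarithms are natural.

## 3 Learning and Prediction

### 3.1 Learning to Predict Codewords

A *code* is any map $\phi:\mathcal Y\to[0,1]^m$. From the sample $\{(x_i,\phi(y_i))\}$ we learn regressors $H:\mathcal X\to\mathbb R^m$. Their average regret is
$$\bar r=\mathbb E_x\big|H(x)-\mathbb E[\phi(y)|x]\big|_m^2.$$
For a rescaled linear code this is the quantity $\bar r$ of [1]. If binary targets are wanted, each target can be replaced by a coin flip with that mean, which leaves $\bar r$ unchanged.

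### 3.2 Predicting Sparse Labels

**Definition.** A code $\phi$ and a decoder $\mathsf G:\mathbb R^m\to\mathbb R^d$ form a reduction with *regret factor $K$ at level $s$* if, for some finite $C_2$,
$$\|\mathsf G(h)-\mathbb E_Py\|_2^2\le K\,|h-\mathbb E_P\phi(y)|_m^2+C_2\operatorname{sperr}(s,\mathbb E_Py)\tag{1}$$
for all $h\in\mathbb R^m$ and all distributions $P$ on $\mathcal Y$. The reduction is *two-stage* if $\mathsf G=\mathsf R\circ D$, where $\mathsf R$ is arbitrary, $D$ is affine, and $D(\phi(y))=Ay$ on $\mathcal Y$ for some matrix $A$.

Three remarks explain how the definition is used.

1. Averaging (1) over $x$ gives the regret transform bound
$$\mathbb E_x\|\mathsf G(H(x))-\mathbb E[y|x]\|_2^2\le K\bar r+C_2\,\mathbb E_x\operatorname{sperr}(s,\mathbb E[y|x]).$$
2. Our upper bounds have $C_2=O(1/\epsilon)$. Our lower bounds allow any $C_2$.
3. It is natural to take $s$ larger than $k$. If every example has exactly $k$ labels and $\mathbb E[y|x]$ is $k$-sparse, then $x$ determines $y$.

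## 4 Algorithms

Both of our reductions are two-stage. We describe the second stage first. All proofs are in Section 6.

### 4.1 Reconstruction Algorithms

To obtain sharp constants, reconstruction must barely amplify its input error. We run Orthogonal Matching Pursuit (OMP), take one gradient step, and keep many more than $s$ coordinates. The benefit of keeping extra coordinates is known from [15].

**Lemma 1.** *For $\epsilon\in(0,1)$ there are $C,\delta>0$ and a polynomial-time algorithm $\mathsf R$ with $O(s/\epsilon^2)$-sparse output such that, for every $(Cs,\delta)$-RIP matrix $A$, every $h$ and every $v\in\mathbb R^d$,*
$$\|\mathsf R(h)-v\|_2^2\le(1+\epsilon)\|h-Av\|_2^2+O(1/\epsilon)\operatorname{sperr}(s,v).$$

### 4.2 Codes

The *Kashin code* keeps the Gaussian matrix $A$ of [1]. It writes $Ay$ as a combination of random vectors with uniformly small coefficients, found by linear programming. The coefficients are the targets.

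**Theorem 2.** *For all $k\le s\le d$ and $\epsilon\in(0,1)$, there is a two-stage reduction with $m=O_\epsilon(s\log(ed/s))$ and regret factor $(2\pi+\epsilon)k$ at level $s$.*

The *Bloom code* asks whether $y$ avoids a random set of density $1/(2k)$. To make it short, we hash the labels into small groups and encode each group separately. A Kashin code, using a small fraction of the subproblems, corrects collisions and overflows exactly.

**Theorem 3.** *For all $k\le s\le d$, there is a two-stage reduction with regret factor $K_k$ at level $s$. For $\epsilon\in(0,1)$, there is one with regret factor $(1+\epsilon)K_k$ and*
$$m=O_\epsilon\Big(\frac{sk\log(ed/s)}{\log 2k}\Big).$$

The hidden constant is exponential in a power of $1/\epsilon$, so this construction is not meant to be practical.

## 5 Analysis

### 5.1 Limits on Robustness

The first lower bounds hold for any number of subproblems.

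**Theorem 4.** *Let a reduction have regret factor $K$ at level $s$, with $d\ge2k$.*

*(a) If $\phi$ is affine, then $K\ge4k^2(d-1)/(d+4k^2)$.*

*(b) For every code, $K\ge4k(1-1/\lfloor d/k\rfloor)$.*

*(c) For every code, $K\ge(1-k/s)^2K_k$. If the reduction is two-stage, then $K\ge(1-k/d)^2K_k$.*

Our main theorem shows that short codes cannot reach $K_k$, and that the Kashin code is asymptotically optimal among them.

**Theorem 5 (Price of Compression).** *For every $\epsilon>0$ there are $c,C>0$ with the following property. Let $k\ge C$ and $d\ge k^4$. A reduction with regret factor $K$ at level $s$ has $K\ge(2\pi-\epsilon)k$ if either*

*(a) it is two-stage and $m\le c\,k^2\log d/\log k$, or*

*(b) $s\ge Ck$ and $m\le c\,k\log k\log d$.*

The idea is as follows. If every label has a small effect on every target, the central limit theorem forces the constant $2\pi$. A Bloom filter does better by letting each label have a large effect on a few targets. We show that in a short code these large effects are either very rare or can be cancelled by those of a few other labels.

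Two cases remain undetermined for decoders that are not two-stage. At $s=k$, we place the limiting constant only between $4$ and $2e$. For large constant $s/k$, we place the drop from $2\pi$ to $2e$ only between the orders $k\log k\log d$ and $k^2\log d/\log k$.

### 5.2 Linear Prediction

A smaller regret factor need not mean a smaller error for a particular learner, since different codes induce different subproblems. For least squares with an intercept, the comparison is simple. Fitting commutes with affine maps of the targets, so $D\circ H$ is exactly the least-squares predictor of $Ay$. The Kashin code then gives the same compressed predictions as the linear code of [1]. Our improvement concerns general learners, about which only $\bar r$ is known.

## 6 Proofs

Throughout, $\eta>0$ is sufficiently small in terms of $\epsilon$, and $1/\eta$ is an integer.

### 6.1 Proof of Lemma 1

We use the following guarantee [16, 17]. There are absolute constants $c_0,\delta_0$ such that, if $A$ is $(c_0s,\delta_0)$-RIP, then $O(s)$ steps of OMP return $v_0$ with $\|Av_0-h\|_2\le c_0\|Av-h\|_2$ for every $s$-sparse $v$.

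Set $z=v_0+A^\top(h-Av_0)$. Output $z_T$, where $T$ indexes the $s+s/\eta^2$ entries of largest magnitude, or all entries if there are fewer.

Suppose first that $v$ is $s$-sparse with support $S$. Put $e=h-Av$ and $\Omega=S\cup T$. RIP gives $\|v_0-v\|_2=O(\|e\|_2)$. Since $z-v=(I-A^\top A)(v_0-v)+A^\top e$, RIP of order $O(s/\eta^2)$ gives
$$\|(z-v)_\Omega\|_2\le\delta\|v_0-v\|_2+\sqrt{1+\delta}\,\|e\|_2=(1+O(\delta))\|e\|_2.$$
By the choice of $T$, we have $\|z_{S\setminus T}\|_2\le\eta\|z_{T\setminus S}\|_2\le\eta\|(z-v)_\Omega\|_2$. Hence
$$\|z_T-v\|_2\le(1+\eta)(1+O(\delta))\|e\|_2.$$

For general $v$, apply this to $v_{(1:s)}$. The tail $\Delta=v-v_{(1:s)}$ satisfies $\|A\Delta\|_2\le\sqrt{1+\delta}\,(\|\Delta\|_2+s^{-1/2}\|\Delta\|_1)$ [1, Section 6.1]. Take $\eta$ and $\delta$ to be small multiples of $\epsilon$, and use $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$. ∎

In a two-stage reduction, $D(\mathbb E_P\phi)=A\,\mathbb E_Py$. So if $A$ is as in Lemma 1, the regret factor is at most $1+\epsilon$ times the gain of $D$.

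### 6.2 Proof of Theorem 2

**Lemma 6.** *Let $\mathcal B$ be the centered ball of radius $\rho$ in $\mathbb R^n$. For some $m=O_\eta(n)$, there are a map $\kappa:\mathcal B\to[0,1]^m$ and an affine $D$ of gain at most $2\pi\rho^2(1+O(\eta))$ such that $D(\kappa(z))=z$ on $\mathcal B$.*

*Proof.* Let $U$ be an $m\times n$ standard Gaussian matrix and $\gamma=(1-\eta)\sqrt{2/\pi}$. For $m$ a large multiple of $n$, Gaussian concentration and a net argument show that, with positive probability,
$$\tfrac1m\|Uv\|_1\ge\gamma\|v\|_2\quad\text{and}\quad|Uv|_m\le(1+\eta)\|v\|_2\qquad\text{for all }v.$$
The convex set $\{U^\top\psi/m:\psi\in[-1,1]^m\}$ has support function $\|Uv\|_1/m$, so it contains the ball of radius $\gamma$. Therefore
$$Dh=\frac{\rho}{\gamma m}U^\top(2h-\mathbf 1)$$
maps $[0,1]^m$ onto a superset of $\mathcal B$. Let $\kappa(z)$ be any preimage of $z$ in the cube. The gain is at most $4\rho^2(1+\eta)^2/\gamma^2$. ∎

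Take a Gaussian matrix $A$ with $O_\epsilon(s\log(ed/s))$ rows that satisfies Lemma 1 with $\delta\le\eta$. Then $\|Ay\|_2^2\le(1+\eta)k$ on $\mathcal Y$. The code $\phi(y)=\kappa(Ay)$ proves the theorem, after rescaling $\epsilon$. ∎

### 6.3 Proof of Theorem 3

We need an exact code and a sparse RIP matrix.

**Lemma 7.** *The subsets $u\subseteq[B]$ of size at most $L$ have a code with $(2L)^B$ subproblems and a linear map $D$ of gain $K_L$ such that $D(\phi(u))=u$.*

*Proof.* Let $p=1/(2L)$. Index the subproblems by the maps $[B]\to[2L]$, and let $T$ be the preimage of $1$. For a uniformly random subproblem, $T$ contains each element independently with probability $p$. Define
$$\phi_T(u)=(1-p)^{L-|u|}\,\mathbf 1\{T\cap u=\emptyset\},\qquad\chi_T(j)=\frac{p-\mathbf 1\{j\in T\}}{p(1-p)^L}.$$
The average of $\phi_T(u)\chi_T(j)$ is $1$ if $j\in u$, and is $0$ otherwise by independence. The vectors $\chi(j)$ are orthogonal, with squared norm $1/(p(1-p)^{2L-1})=K_L$. Take $(Dh)_j=\langle h,\chi(j)\rangle_m$. ∎

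Taking $B=d$ and $L=k$ proves the first assertion of the theorem.

For $q\ge2$, draw $t$ independent uniform maps $f_r:[d]\to[q]$. Let $A$ be the matrix whose $j$th column stacks the vectors $e_{f_r(j)}-\mathbf 1/q$ for $r\le t$, divided by $\sqrt{t(1-1/q)}$.

**Lemma 8.** *For $n\le d$ and an absolute constant $C$, if $t\ge C\delta^{-2}n\log(ed/n)/\log q$, then $A$ is $(n,\delta)$-RIP with probability at least $2/3$.*

*Proof.* Consider one map $f$, and put $\xi_j=e_{f(j)}-\mathbf 1/q$. If $\|v\|_2=a$, then $\langle v,\xi_j\rangle$ is centered, is bounded by $a$, and has variance at most $a^2/q$. Thus
$$\mathbb Ee^{\langle v,\xi_j\rangle}\le\min\{e^a,\ 1+a^2e^a/(2q)\}\le e^{2a^2/\log q}.$$
Here we use the first bound when $a\ge\frac12\log q$ and the second otherwise.

Fix a unit vector $x$. Put $V=\sum_jx_j\xi_j$ and
$$Z=\|V\|_2^2-(1-1/q)=\sum_{j\ne l}x_jx_l\langle\xi_j,\xi_l\rangle.$$
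Let $0<\lambda\le(\log q)/64$, $\theta=32\lambda^2/\log q\le\lambda/2$, and $\Phi=\max_\pm\mathbb Ee^{\pm\lambda Z}\ge1$. Decoupling with an independent copy $V'$ [18, Section 6.1], the preceding bound, and Jensen's inequality give
$$\Phi\le\max_\pm\mathbb Ee^{\pm4\lambda\langle V,V'\rangle}\le\mathbb Ee^{\theta(1+Z)}\le e^\theta\Phi^{1/2}.$$
So $\Phi\le\exp(64\lambda^2/\log q)$. The average of $t$ independent copies of $Z$ therefore exceeds $\delta$ in magnitude with probability at most $2\exp(-t\delta^2\log q/256)$. Apply this with $\delta/4$, and take a union bound over $1/4$-nets of the spheres on all supports of size $n$. ∎

**The construction.** Let $g=\lceil\eta^2k\rceil$, $B=\eta^{-3}$ and $q=gB\ge k/\eta$. View $[q]$ as $g$ groups of $B$ buckets. Set $L=k$ if $g=1$, and $L=\lceil(1+\eta)k/g\rceil$ otherwise. In the latter case $k>\eta^{-2}$ and $g\le2\eta^2k$. In both cases,
$$L=O(\eta^{-2}),\qquad gK_L\le(1+O(\eta))K_k.$$

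By Lemma 8, we can fix $t=O_\epsilon(s\log(ed/s)/\log2k)$ maps with two properties:

- The matrix $A$ satisfies Lemma 1 with $\delta\le\eta$.
- If $g\ge2$, the analogous matrix for the induced maps into the $g$ groups is $(k,1/2)$-RIP.

The second property uses $\log g=\Omega_\eta(\log2k)$.

Fix a label $y$ of size $k'\le k$. Let $z^r\in\mathbb Z^q$ count its elements in each bucket under $f_r$. Form $u^r$ by replacing positive counts by $1$ and then, in each group with more than $L$ ones, keeping only the first $L$. We bound the effect of both changes.

RIP gives $\frac1t\sum_r\|z^r\|_2^2\le(1+\eta)k'+k'^2/q\le(1+2\eta)k'$. Hence
$$\frac1t\sum_{r,b}(z^r_b-1)_+^2\le\frac1t\sum_{r,b}z^r_b(z^r_b-1)\le2\eta k.$$
If $g=1$, no ones are removed. Otherwise let $N^r_a$ be the count in group $a$. Since $L-k'/g\ge\eta k/g$ and $(x-b)_+\le x^2/(4b)$ for $b>0$, the average number removed is at most
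$$\frac1t\sum_{r,a}(N_a^r-L)_+\le\frac g{4\eta k}\cdot\frac1t\sum_{r,a}(N^r_a-k'/g)^2\le\frac{3g}{8\eta}\le\eta k.$$
Together these give $\frac1t\sum_r\|z^r-u^r\|_2^2\le6\eta k$.

Encode each group of each $u^r$ by Lemma 7, and call the result $\phi_1(y)$. Let $D_1$ decode the groups, center each of the $t$ resulting vectors, and divide by $\sqrt{t(1-1/q)}$. Its gain is
$$G_1\le gK_L/(1-1/q)\le(1+O(\eta))K_k.$$
The residual $Ay-D_1\phi_1(y)$ has squared norm at most $12\eta k$ for every $y$. Encode it by Lemma 6, obtaining $\phi_2$ and $D_2$ with gain $G_2=O(\eta k)$. Both codes have $O_\eta(tq)$ subproblems.

Concatenate copies of the two codes so that $\phi_2$ occupies a fraction $\theta=\Theta(\sqrt\eta)$ of a total of $O_\eta(tq)$ subproblems. Let $D$ average the copies and add the outputs of $D_1$ and $D_2$. Then $D(\phi(y))=Ay$ exactly. By Cauchy–Schwarz, the gain of $D$ is at most
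$$\frac{G_1}{1-\theta}+\frac{G_2}\theta\le(1+O(\sqrt\eta))K_k.$$
Lemma 1 completes the proof. ∎

### 6.4 Proof of Theorem 4

If $Q$ has an $s$-sparse mean, (1) forces $\mathsf G(\mathbb E_Q\phi)=\mathbb E_Qy$. So whenever $P$ and $Q$ both have $s$-sparse means,
$$\|\mathbb E_Py-\mathbb E_Qy\|_2^2\le K|\mathbb E_P\phi-\mathbb E_Q\phi|_m^2.\tag2$$
Let $\nu$ be a signed measure on $\mathcal Y$ of total mass zero, whose labels all lie in one set of size $s$. It is a multiple of such a difference $P-Q$, so
$$\Big\|\sum_y\nu(y)\,y\Big\|_2^2\le K\Big|\sum_y\nu(y)\,\phi(y)\Big|_m^2.\tag3$$

**Part (a).** Write one target as $a_0+\sum_ja_jy_j$. The sum of the $k$ largest $a_j$ exceeds the sum of the $k$ smallest by at most $1$. Let $b$ be the midpoint of the $k$th largest and the $k$th smallest. The $2k$ extreme coefficients satisfy $\sum|a_j-b|\le1$, and all others satisfy $|a_j-b|\le1/(2k)$. So the variance of $a_j$ over $j\in[d]$ is at most $1/(4k^2)+1/d$. Averaging (2) over pairs of distinct singletons gives
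$$2\le K\cdot\frac{2d}{d-1}\Big(\frac1{4k^2}+\frac1d\Big).$$

**Part (b).** Take $n=\lfloor d/k\rfloor$ disjoint labels of size $k$. Each target has variance at most $1/4$ over them. Averaging (2) over distinct pairs gives $2k\le Kn/(2(n-1))$.

**Part (c).** We prove two lemmas, which are also used for Theorem 5. For a family $f=(f_j)_{j\in S}$ of vectors in $\mathbb R^m$, and independent uniform $J_1,\dots,J_k\in S$, define
$$\|f\|^2=\mathbb E|f_{J_1}|_m^2,\qquad M(f)=\frac1{2m}\,\mathbb E\Big\|\sum_{r=1}^k(f_{J_r}-\mathbb Ef_{J_1})\Big\|_1.$$
Note that $M$ is a seminorm.

**Lemma 9.** *(i) $M(f)\le k\|f\|/\sqrt{K_k}$.*

*(ii) If all entries of $f$ lie in $[-\eta,\eta]$, then $M(f)\le\sqrt{k/(2\pi)}\,\|f\|+\eta$.*

*Proof.* By concavity of the square root, it suffices to treat $m=1$. Let $X_r=f_{J_r}-\mathbb Ef_{J_1}$, with variance $\sigma^2\le\|f\|^2$.

(i) We use Lebedev's theorem [13, Theorem 1.1], in the asymptotic form computed in the proof of its Corollary 1.2. In a $k$-uniform hypergraph with $n$ vertices and edge density $\rho$, the mean square of the normalized degrees $\deg(v)/\binom{n-1}{k-1}$ is at most
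$$\max\{\rho^{2-1/k},\ (1-\rho)^{2-1/k}+2\rho-1\}+O_k(1/n).$$
Their mean is $\rho$. Up to the error term, their variance is therefore at most
$$\max_{\beta\in[0,1]}(\beta^{2-1/k}-\beta^2)=\max_{p\in[0,1]}p(1-p)^{2k-1}=1/K_k.$$

Take $N$ vertices of weight $f_j-\mathbb Ef_{J_1}$ for each $j\in S$, and let the edges be the $k$-sets of positive weight. As $N\to\infty$, the normalized degree of a vertex of weight $x$ tends to $\psi(x)=\Pr[x+X_2+\dots+X_k>0]$. Hence $\operatorname{Var}\psi(X_1)\le1/K_k$, and
$$M(f)=\mathbb E\Big(\sum_rX_r\Big)_+=k\operatorname{Cov}(X_1,\psi(X_1))\le k\sigma/\sqrt{K_k}.$$

(ii) By the mean central limit theorem [19], the $L^1$ Wasserstein distance from $\sum_rX_r$ to $N(0,k\sigma^2)$ is at most $\mathbb E|X_1|^3/\sigma^2\le2\eta$. So $\mathbb E|\sum_rX_r|\le\sigma\sqrt{2k/\pi}+2\eta$. ∎

**Lemma 10.** *Let $S\subseteq[d]$ have size $n>k$. Suppose that $n\le s$, or that the reduction is two-stage. Then there is a family $(u_j)_{j\in S}$ with*
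$$\|u\|^2\ge\frac{1-1/n}K,\qquad k\,\frac{n-k}{n-1}\,\|u\|^2\le M(u),$$
*and $|\sum_{j\in y}u_j|_m\le1$ for every $k$-subset $y$ of $S$.*

*Proof.* If $n\le s$, then by (3) the map $\sum\nu(y)\phi(y)\mapsto\sum\nu(y)y$ is well defined for mass-zero $\nu$ on labels in $S$. Extend it by zero on the orthogonal complement to a linear map $D_0$ of gain at most $K$. In the two-stage case, let $D_0$ be the linear part of $D$.

In either case $D_0(\phi(y)-\phi(0))$ is linear in $y\subseteq S$. Let $\Pi$ be the orthogonal projection onto $(\ker D_0)^\perp$. Since $D_0$ is injective on that space, there are vectors $w_j$ with
$$\Pi(\phi(y)-\phi(0))=\sum_{j\in y}w_j.$$

We claim that $|w_j-w_l|_m^2\ge2/K$ for $j\ne l$. In the first case this follows from the gain of $D_0$. In the second, $h=\phi(e_l)+w_j-w_l$ satisfies $Dh=Ae_j$. Thus $\mathsf G(h)=\mathsf G(\phi(e_j))=e_j$, and we apply (1) to the point mass at $e_l$.

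Let $u_j$ be $w_j$ minus the mean of the family. Averaging the claim over pairs gives the bound on $\|u\|^2$. For a uniform $k$-subset $y$ of $S$, put
$$V=\sum_{j\in y}u_j=\Pi(\phi(y)-\mathbb E\phi(y)).$$
Then $|V|_m\le1$ for every $y$, and $\mathbb EV=0$. Moreover,
$$k\,\frac{n-k}{n-1}\,\|u\|^2=\mathbb E|V|_m^2=\mathbb E\langle V,\phi(y)-\tfrac12\mathbf 1\rangle_m\le\frac1{2m}\mathbb E\|V\|_1\le M(u).$$
The last step holds because sampling with replacement can only increase the expectation of a convex function of the sum [20, Theorem 4]. ∎

Lemmas 9(i) and 10 give
$$K\ge K_k\frac{(n-k)^2}{n(n-1)}\ge K_k(1-k/n)^2.$$
Take $n=s$ in general, the case $s=k$ being trivial. For two-stage reductions take $n=d$. ∎

### 6.5 Proof of Theorem 5(a)

We may assume $K\le2\pi k$. Take $u$ from Lemma 10 with $S=[d]$. We show that few of its entries are large.

Put $\tau=\lfloor m/(k\eta)^2\rfloor+1$. If $c\le\eta^2/8$, then $d\ge k^4$ implies $\tau\le\log(d/k)/(2\log k)$.

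There cannot be $\tau$ coordinates $i$ and $k$ indices $j$ with $u_j(i)>\eta$ for all these pairs. Otherwise the sum of these $k$ vectors would have squared norm greater than $\tau k^2\eta^2/m>1$.

Let $n_j$ count the entries of $u_j$ above $\eta$. The Kővári–Sós–Turán double count gives $\sum_j\binom{n_j}\tau\le k\binom m\tau$. Since $\binom{n_j}\tau/\binom m\tau\ge((n_j-\tau+1)_+/m)^\tau$, Jensen's inequality yields
$$\frac1{dm}\sum_jn_j\le\Big(\frac kd\Big)^{1/\tau}+\frac{\tau-1}m\le\frac2{(k\eta)^2}.$$
The same bound holds for entries below $-\eta$.

Write $u=\ell+z$, where $z$ keeps the entries of magnitude above $\eta$. By Cauchy–Schwarz, the mean absolute entry of $z$ is at most $2\|u\|/(k\eta)$. So $M(z)\le2\|u\|/\eta$. Lemmas 9(ii) and 10 now give
$$(1-k/d)\,k\|u\|^2\le\sqrt{k/(2\pi)}\,\|u\|+\eta+2\|u\|/\eta.$$
Divide by $\sqrt k\|u\|\ge\sqrt{(1-1/d)k/K}\ge1/3$. For large $k$, we obtain $\sqrt{k/K}\le1/\sqrt{2\pi}+O(\eta)$. ∎

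### 6.6 Proof of Theorem 5(b)

For a general decoder, Lemma 10 applies only within sets of size $s$. We work instead with the average effect of each label on the codeword. Put $N=\eta^{-2}$, and assume $s\ge(N+1)k$ and $c\le\eta^5/6400$. Terms $o(1)$ tend to zero as $k\to\infty$ with $\eta$ fixed, uniformly in $d$ and the code.

**Step 1: average effects.** Let $J_1,\dots,J_k$ be independent and uniform in $[d]$. Define
$$F(J_1,\dots,J_k)=\phi(\{J_1,\dots,J_k\}),\qquad w_j=\mathbb E[F\mid J_1=j]-\mathbb EF.$$
Let $F=\sum_{I\subseteq[k]}F_I$ be the Hoeffding decomposition, and put $W_t=\sum_{|I|=t}\mathbb E|F_I|_m^2$. Since the targets lie in $[0,1]$, we have $\sum_{t\ge1}W_t\le1/4$. By symmetry, $\|w\|^2=W_1/k\le1/(4k)$.

To use (3), we approximate $w$ using few labels. For each position $r=2,\dots,k$, draw $N$ independent uniform labels. Call all of these the *pool*. A *context* $\omega$ selects one of the $N$ draws in each position. Let $a_j$ be the average over all contexts of
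$$F(j,\omega)-\mathbb E_{J_1}F(J_1,\omega).$$

Then $a_j-w_j$ is the average over contexts of the sum of the $F_I$ with $1\in I$ and $|I|\ge2$. The average of each such $F_I$ consists of $N^{|I|-1}$ orthogonal terms, and different $I$ are orthogonal. Hence
$$\mathbb E\|a-w\|^2=\sum_{t\ge2}\frac tk\,W_t\,N^{1-t}\le\frac{\eta^2}k.\tag4$$

Let $x\in\mathbb R^d$ be $k$-sparse with $\sum_lx_l=0$. Let $P_l$ be the law of $\{l\}\cup\omega$ for a uniform context, and put $\nu=\sum_lx_lP_l$. Its labels lie in a set of size at most $(N+1)k\le s$. Outside the pool, $\sum_y\nu(y)y$ agrees with $x$. So (3) gives
$$x_j^2\le K\Big|\sum_lx_la_l\Big|_m^2\qquad\text{for every $j$ outside the pool.}\tag5$$

**Step 2: small effects.** Round each entry of $w$ toward zero to a multiple of $\eta$. Call the result $z$, and put $\ell=w-z$. Entrywise, $|\ell|\le\eta$, $\ell^2\le\ell w$ and $|z|\le|w|\le1$. Since $w$ has mean zero,
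$$k\|\ell\|^2\le k\,\mathbb E\langle\ell_{J_1},w_{J_1}\rangle_m=\mathbb E\Big\langle\sum_r(\ell_{J_r}-\mathbb E\ell_{J_1}),\,F-\tfrac12\mathbf 1\Big\rangle_m\le M(\ell).$$
Lemma 9(ii) then gives
$$\sqrt k\,\|\ell\|\le1/\sqrt{2\pi}+3\eta.\tag6$$

**Step 3: cancelling large effects.** Let $\Gamma=\{j:|w_j|_m^2\le1/(4\eta k)\}$. By Markov's inequality, $|\Gamma|\ge(1-\eta)d$. Write $\|f\|_\Gamma$ for the norm of a family restricted to $\Gamma$, so that $\|f\|_\Gamma\le(1-\eta)^{-1/2}\|f\|$. For $j\in\Gamma$, the vector $z_j$ has at most $m/(4\eta^3k)$ nonzero entries.

Put $\tau=\lfloor\log d/(4\log k)\rfloor\ge\log d/(8\log k)$. Split $[m]$ into $\lceil m/(k\tau)\rceil$ blocks of size at most $k\tau$. Within each block, split the nonzero entries of $z_j$ into as few pieces of at most $\tau$ entries as possible. Padding with zero pieces, we obtain $z_j=\sum_{i=1}^bz_j^i$ with disjoint supports, where
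$$b=\Big\lceil\frac m{k\tau}\Big\rceil+\Big\lceil\frac m{4\eta^3k\tau}\Big\rceil\le2+16c\,\eta^{-3}\log^2k.$$
A piece is determined by its block, its support and its entries. So for $k\ge2e/\eta$, each map $j\mapsto z^i_j$ takes at most $b(ek)^\tau(2/\eta)^\tau\le b\sqrt d$ values.

Let $E_i$ be the $\Gamma\times\Gamma$ matrix that averages over the level sets of $j\mapsto z_j^i$. It is a stochastic matrix and an orthogonal projection. It fixes $z^i$, and its trace is the number of level sets. Therefore
$$T=\frac1b\sum_iE_i$$
is symmetric and doubly stochastic, with $0\preceq T\preceq I$ and $\operatorname{tr}T\le b\sqrt d$.

We apply a Chebyshev polynomial to $T$, as in the low-degree approximation of the OR function [21]. Let $q=\lceil\sqrt b/\eta\rceil$, and define $p(\lambda)=\sum_{r=0}^{q+1}p_r\lambda^r$ by
$$p(\sin^2\theta)=\cos^2\theta\;\frac{\sin((2q+1)\theta)}{(2q+1)\sin\theta}.$$
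Then $p(0)=1$ and $p(1)=0$. On $[0,1]$ we have $|p|\le1$ and $\lambda p(\lambda)^2\le(2q+1)^{-2}$.

The absolute coefficients of the Chebyshev polynomial of degree $2q+1$ sum to at most $(1+\sqrt2)^{2q+1}$. Our choice of $c$ gives $q\le(\log k)/10$ for large $k$. Hence
$$\sum_r|p_r|\le2\cdot6^q\le2k^{0.18}.\tag7$$

Consider the operator $(f^1,\dots,f^b)\mapsto p(T)\sum_iE_if^i$. Its product with its adjoint is $b\,Tp(T)^2$, so its norm is at most $\sqrt b/(2q+1)\le\eta$. It maps $(z^1,\dots,z^b)$ to $p(T)z$. Disjointness of supports gives $\sum_i\|z^i\|_\Gamma^2=\|z\|_\Gamma^2$, and so
$$\|p(T)z\|_\Gamma\le\eta\|z\|_\Gamma=O(\eta/\sqrt k).$$
Now write $a=\ell+z+(a-w)$. Since $p(T)$ is a contraction, (4) and (6) give
$$\big(k\,\mathbb E\|p(T)a\|_\Gamma^2\big)^{1/2}\le1/\sqrt{2\pi}+O(\eta).\tag8$$

**Step 4: making the cancellation sparse.** We use Maurey's sampling argument. Independently of the pool, choose $j$ uniformly from $\Gamma$. Let $n=\lceil\sqrt k\rceil$. For each $r=1,\dots,q+1$, draw $l_{r,1},\dots,l_{r,n}$ independently from row $j$ of $T^r$. Set
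$$x=e_j+\sum_{r=1}^{q+1}\frac{p_r}n\sum_{i=1}^ne_{l_{r,i}}.$$
The entries of $x$ sum to $p(1)=0$, and $x$ is $k$-sparse for large $k$.

Since $\operatorname{tr}T^r\le\operatorname{tr}T$, the probability that $j$ lies in the pool or equals some $l_{r,i}$ is at most
$$\frac{kN}d+\frac{n(q+1)\,b\sqrt d}{|\Gamma|}=o(1).$$
Otherwise $x_j=1$ and (5) applies. Thus
$$\mathbb E\Big|\sum_lx_la_l\Big|_m^2\ge\frac{1-o(1)}K.$$

Given $j$ and the pool, the vector $\sum_lx_la_l$ has mean $(p(T)a)_j$. Each $l_{r,i}$ is marginally uniform on $\Gamma$, because $T$ is doubly stochastic. So the expected conditional variance is at most
$$\frac1n\sum_rp_r^2\;\mathbb E\|a\|_\Gamma^2=O(k^{-0.14})\cdot\frac1k,$$
by (4) and (7). Combining this with (8) gives
$$(1-o(1))\frac kK\le\Big(\frac1{\sqrt{2\pi}}+O(\eta)\Big)^2+o(1).$$
Choosing $\eta$ small and then $k$ large yields $K\ge(2\pi-\epsilon)k$. ∎
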